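# Least Eigenvalue Thresholds for the Stability Number and the Parametrized Motzkin-Straus Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cardoso and Luz embedded the Motzkin-Straus program in a family $(P_G(\tau))$ whose value is the stability number for $\tau\le1$ and which is convex for $\tau\ge-\lambda_{min}(A_G)$. For fixed $\theta$ and fixed rational $\tau>0$, we determine the complexity of this program on graphs with least eigenvalue at least $-\theta$, whenever $\tau\le1$ or $\theta\ge3$. The stability number, with or without weights, is computable in polynomial time for $\theta\le3/\sqrt2$ and is NP-hard for every larger $\theta$. At $\theta=3/\sqrt2+\varepsilon$, as $\varepsilon\to0$, the best polynomial-time approximation ratio is $1-\Theta(1/\log(1/\varepsilon))$ unless P = NP. For every $\theta\ge3$, convexity is the exact boundary: the program is NP-hard for every $\tau<\theta$, however close to $\theta$. We also answer the questions of Cardoso and Luz on graphs with convex-QP stability number.

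**Keywords:** Stable sets (05C69); Graph eigenvalues (05C50); Quadratic programming (90C20).

## 1. Introduction

Graphs are finite and simple unless loops are explicitly allowed. For a graph $G$ of order $n$, we write $A_G$ for its adjacency matrix, $N_G(v)$ for the neighborhood of $v$, and $\alpha(G)$ for the stability number. Given nonnegative rational vertex weights $w$, the maximum weight of a stable set is $\alpha_w(G)$. The all-ones vector is $\hat e$. The *spider* $S_t$ consists of three paths of length $t$, its legs, with a common end, its center. The *depth* of a vertex of $S_t$ is its distance to the center. A graph is $H$-free if it has no induced copy of $H$. Finally,
$$\mathcal G_\theta=\{G:\lambda_{min}(A_G)\ge-\theta\},\qquad \rho=3/\sqrt2=2.1213\ldots$$
By interlacing, $\mathcal G_\theta$ is closed under taking induced subgraphs.

The programs
$$(P_G(\tau))\qquad \upsilon_G(\tau)=\max\{2\hat e^Tx-x^T(\tfrac1\tau A_G+I)x:\ x\ge0\},\qquad\tau>0,$$
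were studied in (Cardoso and Luz, n.d.). Their value is a nondecreasing function of $\tau$ and an upper bound on $\alpha(G)$. By (Motzkin and Straus, 1965), it equals $\alpha(G)$ for $\tau\le1$. Every optimal solution satisfies
$$x_v=\max\{0,\,1-(A_Gx)_v/\tau\},\tag{1}$$
which expresses optimality in the single coordinate $x_v$. For rational $\tau\ge-\lambda_{min}(A_G)$ the program is convex and can be solved in polynomial time (Kozlov et al, 1979). The choice $\tau=-\lambda_{min}(A_G)$ gives the bound of (Luz, 1995), and the graphs attaining it are said to have *convex-QP stability number*.

The family thus links an exact formulation of the stability number to a tractable bound, with the least eigenvalue marking where convexity begins. We ask which bounds on that eigenvalue make the exact members of the family tractable, and whether any other nonconvex member can be solved efficiently.

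The class $\mathcal G_2$ is described in (Cameron et al, 1976). It contains all line graphs, on which the stable set problem is the matching problem of (Edmonds, 1965). The classification was extended to least eigenvalues above approximately $-2.0198$ in (Acharya and Jiang, 2024). The constant $\rho$ is the limit of the spectral radii of the spiders (Hoffman, 1972), and the graphs of spectral radius at most $\rho$ are studied in (Woo and Neumaier, 2007).

For $S_t$-free graphs, maximum weight stable sets can be found in quasi-polynomial time (Gartland et al, 2024), and in polynomial time when the degrees are bounded (Abrishami et al, 2021). The closest earlier result, which we use, is the following.

- **(R1)** For fixed $s$ and $t$, a maximum weight stable set of an $(S_t,K_{s,s})$-free graph can be found in polynomial time (Chudnovsky and Rzążewski, 2026, Theorem 1.1).

For $\theta<\rho$ the class $\mathcal G_\theta$ excludes a spider and a star. So (R1) already gives a polynomial algorithm there, with an exponent depending on $\theta$. The class $\mathcal G_\rho$, however, contains every spider, and none of these algorithms applies to it directly.

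Quadratic programming is NP-hard with a single negative eigenvalue (Pardalos and Vavasis, 1991), but that reduction chooses its coefficients freely. In $(P_G(\tau))$ with $\tau$ fixed, the only input is an unweighted graph. The role of $\lambda_{min}(A_G)$ in the uniqueness and stability of solutions of (1) is analyzed in (Bramoullé et al, 2014). Our lower bounds use two standard facts.

- **(R2)** There is $\delta>0$ such that the stability number and the maximum cut size of a cubic graph of order $m$ are both NP-hard to approximate within additive error $\delta m$ (Berman and Karpinski, 1999), (Alimonti and Kann, 2000).
- **(R3)** Under the Exponential Time Hypothesis (ETH), there is $\sigma>0$ such that the stability number of graphs of order $m$ and maximum degree three cannot be computed in time $O(2^{\sigma m})$ (Johnson and Szegedy, 1999), (Impagliazzo et al, 2001).

Section 2 proves that the stability number is computable in polynomial time on $\mathcal G_\rho$ and is NP-hard on every larger class $\mathcal G_\theta$ (theorem 2.3). It also determines the rate at which hardness appears above $\rho$ (theorem 2.4). Section 3 proves that, for $\theta\ge3$, computing $\upsilon_G(\tau)$ on $\mathcal G_\theta$ is NP-hard for every rational $\tau<\theta$ (theorem 3.1). Section 4 answers the questions of Cardoso and Luz by elementary arguments. Section 5 describes the range that remains open.

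## 2. The Stability Number of Graphs with Least Eigenvalue Near $-3/\sqrt2$

Throughout this section $\beta=1/\sqrt2$, so that $\rho=3\beta=\beta+1/\beta$. We take $0\le\varepsilon\le1/10$ and set $\Lambda=\log_2(1/\varepsilon)$, with $\Lambda=\infty$ if $\varepsilon=0$. Since $\rho+\varepsilon<\sqrt5$, every graph in $\mathcal G_{\rho+\varepsilon}$ is $K_{1,5}$-free.

A long spider carries an approximate eigenvector for $-\rho$ whose entries are powers of $-\beta$. The irrationality of $\sqrt2$ prevents these entries from cancelling.

LEMMA 2.1. *There is $\kappa\in\,]0,1]$ such that, for $1\le k\le8$ and all nonnegative integers $j_1\le\dots\le j_k$,*
$$\Big|\sum_{i=1}^k(-\beta)^{j_i}\Big|\ge\kappa\beta^{j_1}.$$

*Proof.* We may assume $j_1=0$. If the statement fails, a sequence of such sums tends to zero. Along a subsequence, $k$ is constant and each exponent is constant or tends to infinity. Hence some nonempty finite sum of powers of $-\beta$ is zero. The automorphism $\sqrt2\mapsto-\sqrt2$ of $\mathbb Q(\sqrt2)$ turns it into a vanishing sum of positive numbers, a contradiction. ■

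It follows that, in a graph of $\mathcal G_\rho$, other vertices can be adjacent to an induced spider only near its leaves.

THEOREM 2.1. *There is an absolute positive integer $C$ with the following property. Let $T$ be an induced $S_L$ in a graph $G\in\mathcal G_{\rho+\varepsilon}$. If a vertex of depth $j$ in $T$ has a neighbor outside $T$, then*
$$j\ge\min\{L,\Lambda\}-C.$$

*Proof.* Put $f_v=(-\beta)^i$ at the vertices of depth $i$ in $T$, and $f_v=0$ outside $T$. The vector $(A_T+\rho I)f$ vanishes on $T$ except at the leaves, where it equals $\beta f$. Also $\|f\|^2<4$. The matrix $Q=A_G+(\rho+\varepsilon)I$ is positive semidefinite and therefore satisfies
$$0\le f^TQf\le\rho2^{-L}+4\varepsilon.$$
Let $u\notin T$ be adjacent to a vertex of depth $j$. Since $T$ is bipartite and $G$ is $K_{1,5}$-free, $u$ has at most eight neighbors in $T$. Lemma 2.1 and the Cauchy-Schwarz inequality for $Q$ give
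$$\kappa^22^{-j}\le(Qf)_u^2\le Q_{uu}\,f^TQf\le14\max\{2^{-L},\varepsilon\}.$$
Take $C=\lceil\log_2(14/\kappa^2)\rceil$. ■

Consider the subgraph of $G$ induced by its vertices of degree two. Its path components will be called *threads*. Its other components are cycles and are components of $G$. Let $G'$ be obtained from $G$ by replacing every thread with at least five vertices by a thread with three or four vertices, as prescribed in the next proof. Replacements of this kind are standard; compare (Trotignon and Vušković, 2012).

LEMMA 2.2. *In polynomial time one can construct $G'$ and nonnegative weights on it such that a maximum weight stable set of $G'$ yields, in polynomial time, one of $G$.*

*Proof.* For a thread $P$ with ends $u,v$, put
$$b_0=\alpha_w(P-u-v),\quad a=\alpha_w(P-v)-b_0,\quad b=\alpha_w(P-u)-b_0,\quad s=\alpha_w(P)-b_0.$$
Then $0\le a,b\le s$. A stable set outside $P$ can block only $u$ and $v$, so $(a,b,s)$ determines the best contribution of $P$ up to the constant $b_0$.

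If $s\ge a+b$, the path with weights $(s-b,\ s-a-b,\ s-a)$ has the same triple $(a,b,s)$. If $s<a+b$, so does the path with weights $(a,y,y,b)$, where $y=a+b-s$. To recover an optimal stable set of $G$, keep the chosen vertices outside the replaced threads and complete each of these threads optimally. ■

The vertices of degree at least three keep their neighborhoods up to isomorphism, so $G'$ is still $K_{1,5}$-free. Its least eigenvalue may be smaller than that of $G$, but its long spiders can be located. From now on, $t=C+6$ and $\ell=\Lambda-C-1$.

THEOREM 2.2. *Let $G\in\mathcal G_{\rho+\varepsilon}$. If $\varepsilon=0$, then $G'$ is $S_t$-free. If $\varepsilon>0$ and $\ell\ge1$, then the center of every induced $S_t$ of $G'$ is adjacent in $G$ to three distinct threads, each having at least $\ell$ vertices and joining two vertices of degree at least three.*

*Proof.* Take an induced $S_t$ of $G'$. Threads of $G'$ have at most four vertices. Hence the $i$-th leg has a first vertex $z_i$ after the center whose degree in $G'$ is at least three, and its depth is at most five.

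Since $G$ is a subdivision of $G'$, the spider gives an induced subdivision of $S_t$ in $G$. Let $j_i$ be the depth of $z_i$ in this subdivision and $j=\min_ij_i$. Each leg continues for at least $t-5=C+1$ vertices beyond $z_i$. We can therefore truncate all three legs at length $L=j+C+1$.

A vertex $z_i$ of depth $j$ has degree two in this $S_L$, so it has a neighbor outside it. Theorem 2.1 gives $j\ge\min\{j+1,\Lambda-C\}$, that is, $j\ge\Lambda-C$. This is impossible if $\varepsilon=0$. Otherwise, the $j_i-1\ge\ell$ vertices between the center and $z_i$ form the required threads. ■

ALGORITHM 2.1. *[**Input:** A $K_{1,5}$-free graph $G$ with weights $w$. **Output:** A maximum weight stable set of $G$.]*

1. Construct the weighted graph $G'$ of lemma 2.2.
2. Find, by enumeration, the set $Z$ of centers of induced copies of $S_t$ in $G'$.
3. **For** each stable set $Y\subseteq Z$, apply (R1) to the graph obtained from $G'$ by deleting $Z$ and the neighbors of $Y$, and add $Y$ to the result.
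4. Convert the heaviest set found into a stable set of $G$.

The graphs in step 3 are $(S_t,K_{5,5})$-free, and $t$ is an absolute constant. Thus the algorithm is correct and runs in time $2^{|Z|}$ times a fixed polynomial in the input size.

THEOREM 2.3. *A maximum weight stable set of a graph in $\mathcal G_\rho$ can be found in polynomial time. For every $\theta>\rho$, computing $\alpha(G)$ on $\mathcal G_\theta$ is NP-hard, even for graphs of maximum degree three.*

*Proof.* If $G\in\mathcal G_\rho$, then $Z=\emptyset$ by theorem 2.2, and algorithm 2.1 is polynomial.

For the second statement, let $F$ have order $m$ and maximum degree three. Obtain $F_k$ by inserting $2k\ge2$ vertices into every edge. This graph has at most $(3k+1)m$ vertices, and
$$\alpha(F_k)=\alpha(F)+k|E(F)|\tag{2}$$
by (Poljak, 1974). Put $b=3\beta^k$, and let $g_v=\beta^i+b$ for a vertex $v$ at distance $i$ from $V(F)$.

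- If $i=0$, then $(A_{F_k}g)_v\le\rho+3b\le(\rho+b)g_v$.
- If $0<i<k$, then $(A_{F_k}g)_v=\rho\beta^i+2b\le\rho g_v$.
- If $i=k$, then $(A_{F_k}g)_v=(7+\sqrt2)\beta^k\le4\rho\beta^k=\rho g_v$.

As $g$ is positive, the spectral radius of $F_k$ is at most $\rho+3\beta^k$. So $F_k\in\mathcal G_\theta$ for a constant $k$ depending only on $\theta$, and (2) completes the reduction. ■

The same constructions describe the transition quantitatively.

THEOREM 2.4. *There are absolute constants $c_1,c_2,\varepsilon_0>0$ such that the following statements hold on $\mathcal G_{\rho+\varepsilon}$ for $0<\varepsilon\le\varepsilon_0$, where $\Lambda=\log_2(1/\varepsilon)$.*

*2.4.1. A stable set of weight at least $(1-c_1/\Lambda)\alpha_w(G)$ can be found in polynomial time. Approximating $\alpha(G)$ within a factor $1-c_2/\Lambda$ is NP-hard.*

*2.4.2. The value $\alpha_w(G)$ can be computed in time $2^{c_1n/\Lambda}$ times a polynomial independent of $\varepsilon$. Under ETH, $\alpha(G)$ cannot be computed in time $2^{c_2n/\Lambda}n^{O(1)}$.*

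*Proof.* Choose $\varepsilon_0\le1/10$ so that $\ell-2\ge\Lambda/2$ for $\varepsilon\le\varepsilon_0$. There are at most $n/\ell$ threads with at least $\ell$ vertices, and each has at most two outside neighbors. Theorem 2.2 gives $3|Z|\le2n/\ell$, which proves the upper bound in 2.4.2.

For 2.4.1, delete from each such thread a lightest vertex other than its ends, obtaining $G_0\in\mathcal G_{\rho+\varepsilon}$. The only degrees that change drop from two to one. Hence a thread of $G_0$ joining two vertices of degree at least three is an intact thread of $G$, and has fewer than $\ell$ vertices. By theorem 2.2, algorithm 2.1 solves $G_0$ in polynomial time. The threads of $G$ together induce a forest, so their total weight is at most $2\alpha_w(G)$. The deleted weight is therefore at most $2\alpha_w(G)/(\ell-2)$.

For the lower bounds, take $k=\lceil2\log_2(3/\varepsilon)\rceil$. Then $F_k\in\mathcal G_{\rho+\varepsilon}$, and $F_k$ has $O(\Lambda m)$ vertices. Both statements follow from (2), together with (R2) and (R3). ■

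## 3. Hardness of the Nonconvex Programs of the Family

Theorem 2.3 shows that some nonconvex programs $(P_G(\tau))$ are tractable on $\mathcal G_\rho$. For $\theta\ge3$ there is no such exception, unless P = NP.

THEOREM 3.1. *Fix a real number $\theta\ge3$ and a rational number $\tau>0$. If $\tau\ge\theta$, then $\upsilon_G(\tau)$ is computable in polynomial time on $\mathcal G_\theta$. If $\tau<\theta$, then computing it on $\mathcal G_\theta$ is NP-hard.*

The first statement follows from convexity. We prove the second separately for $\tau\le2$ and $\tau>2$.

*Proof for $\tau\le2$.* We reduce from 3-SAT. Let $R$ be a disjoint union of one sufficiently long even cycle for each variable and one $K_{3,3}$ for each clause. The two perfect matchings of a cycle represent the two truth values. In each $K_{3,3}$, label the three edges at one vertex by the literals of the clause.

Pair each labelled edge with an edge of its variable's cycle, taken from the matching that makes the literal false. Use every cycle edge at most once. Let $\mathcal M$ be the set of these pairs, and obtain $G$ by adding them as edges to the line graph $L(R)$.

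If $B$ is the vertex-edge incidence matrix of $R$, then $A_G$ is $B^TB-2I$ plus the adjacency matrix of a matching. Hence $G\in\mathcal G_3$. The objective function of $(P_G(2))$ equals
$$\tfrac12|V(R)|-\tfrac12\|Bx-\hat e\|^2-\sum_{\{e,f\}\in\mathcal M}x_ex_f.\tag{3}$$
Thus $\alpha(G)\le\upsilon_G(\tau)\le\upsilon_G(2)\le|V(R)|/2$. A satisfying assignment gives a perfect matching of $R$ containing no pair of $\mathcal M$, and then equality holds throughout.

Conversely, suppose $\upsilon_G(\tau)=|V(R)|/2$. By (3), some $x\ge0$ has $Bx=\hat e$ and $x_ex_f=0$ for all pairs of $\mathcal M$. On each cycle, $x$ is positive on all edges of at least one perfect matching; choose the corresponding truth value. Each clause has a labelled edge on which $x$ is positive. Its partner has value zero, so its literal is true. ■

For the rest of the section, assume $2<\tau<\theta$ and $\theta\ge3$. Put
$$\mathcal E_G(x)=x^T(A_G+\tau I)x-2\tau\hat e^Tx.$$
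By (1), the minimum of $\mathcal E_G$ over $[0,1]^{V(G)}$ is $-\tau\upsilon_G(\tau)$.

We shall construct a graph with a twofold symmetry which every minimizer breaks. Copies of it, joined by long paths, will encode the maximum cut problem. Weak couplings are used in a similar way in the perturbation gadgets of (Kempe et al, 2006).

The first step places an eigenvalue between $\tau$ and $\theta$ while keeping the degrees at most $\tau$. The greedy method is a variant of that of (Shearer, 1989), with the additional degree constraint.

LEMMA 3.1. *There is a connected graph $H$, with loops allowed and with adjacency matrix $M$ (a loop gives a diagonal entry $1$), such that:*

*a) every vertex has at most $d=\lfloor\tau\rfloor$ neighbors other than itself;*

*b) the largest eigenvalue of $M$ exceeds $\tau$;*

*c) for some loopless vertex $p$ with exactly one neighbor, and some positive vector $u$, we have $Mu+u_p\hat e_p\le\theta u$, where $\hat e_p$ is the unit vector of $p$.*

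*Proof.* If $\tau<3$, take a long path with a loop at every vertex except one end $p$, and $u=\hat e$.

Suppose $d\ge3$. Choose $\lambda$ with $\tau<\lambda<\min\{\theta,d+1\}$, and write $\lambda=\mu+1/\mu$ with $0<\mu<2/5$. Starting from $b_0=\lambda$, write
$$b_j=r_j+y_j,\qquad r_j\in\mathbb Z_{\ge0},\quad \mu\le y_j<1+\mu.$$
Let $k_j=1$ if $y_j<1$ and $k_j=2$ otherwise, and set
$$g_j=y_j/k_j,\qquad b_{j+1}=\lambda-1/g_j.$$
We have $\mu\le g_j<1$, so $\mu\le b_{j+1}<\lambda-1$ and the recursion continues. Moreover,
$$k_jg_j^2<1,\qquad r_j+k_j=\lfloor b_j\rfloor+1.\tag{4}$$

Form levels $V_0,\dots,V_h$ with $|V_0|=2d$. For $j<h$, give each vertex of $V_j$ its own $k_j$ children in $V_{j+1}$. If $r_j\ge1$, put a loop at every vertex of $V_j$ and an $(r_j-1)$-regular simple graph on $V_j$. This is possible because $|V_j|$ is even and at least $2d$. By (4), every row sum of the adjacency matrix is at most $d+1$. A vertex without a loop has at most three neighbors, so a) holds.

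Give the vertices of $V_j$ the value $u_j=g_0\cdots g_{j-1}$, with $u_0=1$. Then $Mu=\lambda u$ on all levels except the last, where $Mu=(\lambda-y_h)u$. By (4), the numbers $|V_j|u_j^2$ decrease with $j$. Consequently
$$\frac{u^TMu}{u^Tu}\ge\lambda-\frac2{h+1}>\tau$$
for large $h$. Keep a component whose largest eigenvalue exceeds $\tau$. It contains a vertex $v_0\in V_h$.

Attach a path $v_0v_1\dots v_s$. Extend $u$ along it with successive ratios $u_{v_i}/u_{v_{i-1}}=\omega_i$, where $\omega_1=\mu$ and $\omega_{i+1}=\theta-1/\omega_i$. While $\mu\le\omega_i\le1$, we have $\omega_{i+1}\ge\omega_i+\theta-\lambda$. Stop at the first $s$ with $\omega_s\ge1$, and put $p=v_s$.

Properties a) and b) persist. The inequality in c) holds at $v_0$ because $\mu\le y_h$, at the inner vertices of the path with equality, and at $p$ because $1/\omega_s+1\le2$. ■

Next we compute the effect of a long path. Define $q\in\,]0,1[$ by $q+1/q=\tau$, and put
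$$c=\frac{\tau}{\tau+2},\qquad\varphi(a)=2ca-q(a-c)^2.$$

LEMMA 3.2. *Let two vertices with fixed values $a,b\in[0,1]$ be joined by a path with $l\ge1$ inner vertices, all of degree two. The terms of $\mathcal E_G$ involving these inner vertices have a unique minimizer in $[0,1]^l$. Up to a constant depending only on $l$ and $\tau$, their minimum is*
$$\varphi(a)+\varphi(b)+2J_l(a-c)(b-c)+\eta_l\big((a-c)^2+(b-c)^2\big),$$
*where $J_l\ne0$, $J_l=(1-q^2)(-q)^l+O(q^{2l})$ and $\eta_l=O(q^{2l})$. A pendant path with $l$ vertices corresponds to $b=0$.*

*Proof.* The matrix $T=\tau I+A_{P_l}$ is positive definite. The unconstrained minimizer is the fixed point of the contraction $x_i\mapsto1-(x_{i-1}+x_{i+1})/\tau$, which preserves $[0,1]^l$.

After the substitution $x_i=c+y_i$, the terms become, up to a constant,
$$2c(a+b)+y^TTy+2(a-c)y_1+2(b-c)y_l.$$
Let $D_l=\det T=q^{-l}(1-q^{2l+2})/(1-q^2)$. Then $(T^{-1})_{11}=(T^{-1})_{ll}=D_{l-1}/D_l$ and $(T^{-1})_{1l}=(-1)^{l-1}/D_l$. Minimizing over $y$ gives the formula, with $J_l=(-1)^l/D_l$ and $\eta_l=q-D_{l-1}/D_l$. ■

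We now define a simple graph $\Gamma$. Its *core* has two vertices $v,v'$ for each $v\in V(H)$, and an edge $vw'$ whenever $M_{vw}=1$. Join $p$, by a path with $l$ inner vertices, to one vertex of a new $K_5$. The path and the clique form a *fan*, and the other four clique vertices are its *outputs*. Attach a second fan at $p'$. Exchanging every $v$ with $v'$, and one fan with the other, is an automorphism of $\Gamma$. It groups the outputs into four pairs $(o,o')$. On $X=[0,1]^{V(\Gamma)}$, let
$$\Phi(x)=\mathcal E_\Gamma(x)+\sum_{o\text{ an output}}\varphi(x_o).$$

THEOREM 3.2. *For sufficiently large $l$, at every minimizer of $\Phi$ on $X$ the outputs of the first fan have a common value $a+z$ and those of the second have a common value $a-z$, where $z\ne0$.*

*Proof.* Fix $x_p$ and eliminate the path of its fan by lemma 3.2. The terms involving the clique variables $y_0,\dots,y_4$, where $y_0$ is the non-output, are
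$$\mathcal E_{K_5}(y)+\sum_{i=0}^4\varphi(y_i)+2J_l(x_p-c)(y_0-c)+\eta_l(y_0-c)^2.$$
Without the last two terms, this quadratic has the positive definite matrix $\hat e\hat e^T+(1/q-1)I$. Every coordinate of its minimizer then equals $(\tau-c-qc)/(\tau+4-q)\in\,]0,1[$.

For large $l$ and every $x_p\in[0,1]$, the full expression therefore has a unique minimizer, which is interior. By uniqueness, the outputs have a common value $\xi$. The stationarity equations say that
$$y_0+(\tau+3-q)\xi\qquad\text{and}\qquad(\tau-q+\eta_l)y_0+4\xi+J_lx_p$$
are constants. As $J_l\ne0$, the value $\xi$ determines $x_p$. It remains to prove that $x_p\ne x_{p'}$ at every minimizer of $\Phi$.

Suppose that a minimizer has $x_p=x_{p'}$. Then the two fans carry the same values. On the core, write $x_v=s_v+f_v$ and $x_{v'}=s_v-f_v$. The core edges contribute $2s^TMs-2f^TMf$, and $f_p=0$. Replacing every $f_v$ by $|f_v|$ does not increase this contribution and leaves the sum of all other terms unchanged. We may thus assume $f\ge0$. Equation (1), for $\Gamma$, holds at every vertex which is not an output.

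We first show that $f=0$. Let $f_v=0$, and let $\Sigma$ and $\Sigma'$ be the sums of $x$ over $N_\Gamma(v)\setminus\{v'\}$ and $N_\Gamma(v')\setminus\{v\}$, respectively. If a neighbor $w$ of $v$ in $H$ has $f_w>0$, then $\Sigma<\Sigma'\le d\le\tau$. By (1), the common value $x_v=x_{v'}$ cannot be zero. But then (1) gives
$$\Sigma=\tau-(\tau+M_{vv})x_v=\Sigma',$$
a contradiction. Since $H$ is connected and $f_p=0$, we get $f=0$.

We next show that all core coordinates lie in $]0,1[$. By (1) and lemma 3.1 a), a vertex of value $0$ has value $1$ at all its other neighbors in $H$. A vertex of value $1$ has value $0$ at all its neighbors. If either value occurred, connectivity would give $x_p\in\{0,1\}$. However, $p$ and its neighbor in the fan both have degree $2<\tau$, so (1) gives $0<x_p<1$.

The Hessian of $\Phi$ in the core coordinates must therefore be positive semidefinite. Yet the core has adjacency matrix $\left(\begin{smallmatrix}0&M\\M&0\end{smallmatrix}\right)$, whose least eigenvalue is below $-\tau$ by lemma 3.1 b). This is a contradiction. ■

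The function $\Phi$ may have more than two minimizers. The following penalty argument lets us select among them without knowing them explicitly.

LEMMA 3.3. *Let $\psi$ be continuous on a compact metric space $Y$, with minimum $\psi^*$ and set of minimizers $Y^*$. For a cubic graph of order $m$, let $W(y^1,\dots,y^m)$ be a sum of one term for each vertex and one for each edge. Assume that each term depends only on the corresponding variables and belongs to a fixed finite set of continuous functions. For every $\gamma>0$ and all sufficiently large $\Omega$, independently of the graph,*
$$\min_{(Y^*)^m}W-\gamma m\ \le\ \min_{Y^m}\Big(\Omega\sum_{i=1}^m(\psi(y^i)-\psi^*)+W\Big)\ \le\ \min_{(Y^*)^m}W.$$

*Proof.* The second inequality is clear. For the first, move the variables one at a time to nearest points of $Y^*$. Each move affects four terms of $W$. By uniform continuity, there is $r>0$ such that a move of length less than $r$ increases $W$ by at most $\gamma$. Any other move increases $W$ by a bounded amount and, by compactness, decreases $\psi$ by at least a positive constant. For large $\Omega$, such a move decreases the whole objective. ■

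*Proof of theorem 3.1 for $\tau>2$.* Fix $\Gamma$ as in theorem 3.2. Let $X^*$ be the set of minimizers of $\Phi$, and let $X^{**}\subseteq X^*$ consist of those at which $a$ is largest. The automorphism of $\Gamma$ preserves $a$ and changes the sign of $z$. Hence the extreme values of $z$ on $X^{**}$ are $\pm\zeta$, with $\zeta>0$. Put $\gamma=\delta\zeta^2$, with $\delta$ as in (R2).

Let $F$ be a cubic graph of order $m$ and maximum cut size $mc(F)$. Let $K<L$ be even constants, chosen below. Build $G$ as follows.

- Take a copy of $\Gamma$ for each vertex of $F$, and assign three of its output pairs to the three incident edges.
- For each edge of $F$, join the two unprimed outputs assigned to it by a path with $L$ inner vertices. Join the two primed outputs in the same way.
- In each copy, attach a pendant path with $L-K$ vertices to each output of the remaining pair.

We check that $G\in\mathcal G_\theta$. The edges outside the cores are partitioned into cliques, namely the copies of $K_5$ and the single edges of the paths. Every non-core vertex lies in at most two of these cliques, and each copy of $p$ or $p'$ lies in one. Subtract from $A_G+\theta I$ the all-ones matrices of these cliques. What remains is a diagonal matrix with entries at least $\theta-2$ outside the cores, together with one block
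$$\theta I+\begin{pmatrix}-\hat e_p\hat e_p^T&M\\M&-\hat e_p\hat e_p^T\end{pmatrix}$$
for each core. Taking absolute values entrywise and applying lemma 3.1 c) to $(u,u)$ shows that the second summand has spectral radius at most $\theta$. Hence $A_G+\theta I$ is positive semidefinite.

Now eliminate the connecting and pendant paths by lemma 3.2. Write $x^i\in X$ for the values on the $i$-th copy of $\Gamma$, and put $J=(1-q^2)q^L$. Up to a constant multiple of $m$, the resulting function is
$$\sum_{i=1}^m\Phi(x^i)+2J\,W(x)+O(mq^{2(L-K)}),\tag{5}$$
where
$$W(x)=\sum_{\{o,\tilde o\}}(x_o-c)(x_{\tilde o}-c)-cq^{-K}\sum_o(x_o-c).$$
The first sum runs over the pairs of ends of connecting paths, and the second over the outputs carrying pendant paths. On $(X^*)^m$, theorem 3.2 gives
$$W=2\sum_{ij\in E(F)}\big((a_i-c)(a_j-c)+z_iz_j\big)-2cq^{-K}\sum_i(a_i-c).$$

On $(X^{**})^m$ all the $a_i$ are equal to the same constant. The sum $\sum_{ij}z_iz_j$ is affine in each variable, so it has a minimizer with every $z_i=\pm\zeta$. Its minimum is $\zeta^2(3m/2-2\,mc(F))$.

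Apply lemma 3.3 with $Y=X^*$, $\psi=-a$ and $\Omega=2cq^{-K}$. It gives a constant $K$ for which the minima of $W$ over $(X^*)^m$ and $(X^{**})^m$ differ by at most $\gamma m$.

With $K$ fixed, apply the lemma again with $Y=X$, $\psi=\Phi$ and $\Omega=1/(2J)$. Choose $L$ large enough for this application, and also so that the error term in (5) is at most $2J\gamma m$ in absolute value. Adding the three errors, we obtain a constant $\kappa_0$, independent of $F$, such that
$$\big|\tau\upsilon_G(\tau)-\kappa_0m-8J\zeta^2\,mc(F)\big|\le6J\gamma m.$$
Thus $\upsilon_G(\tau)$ determines $mc(F)$ within $3\delta m/4$. The graph $G$ has $O(m)$ vertices, and fixed rational approximations of the constants keep the error below $\delta m$. The theorem follows from (R2). ■

## 4. Recognition of Graphs with Convex-QP Stability Number

Three questions were left open in (Cardoso and Luz, n.d.), and the first two are restated in (Cardoso, 2018). They have short answers. The first asks whether graphs with convex-QP stability number can be recognized in polynomial time.

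THEOREM 4.1. *Deciding whether a graph with at least one edge has convex-QP stability number is polynomial when $\lambda_{min}(A_G)>-3$, and NP-complete when $\lambda_{min}(A_G)=-3$.*

*Proof.* If $\lambda_{min}(A_G)$ is not an integer, the test of Cardoso and Luz applies. One solves the strictly convex program with $\tau=\lceil-\lambda_{min}(A_G)\rceil$ and checks whether its solution is the characteristic vector of a stable set. If $\lambda_{min}(A_G)\in\{-1,-2\}$, one computes $\alpha(G)$, for instance by theorem 2.3, and compares it with the bound.

For least eigenvalue $-3$, a stable set attaining the bound is a certificate. For hardness, recall that deciding whether the edges of a graph $F$ can be partitioned into triangles is NP-complete (Holyer, 1981). Let $G_0$ have the triangles of $F$ as vertices, two being adjacent when they share an edge. If $B$ is the edge-triangle incidence matrix, then $A_{G_0}+3I=B^TB$. The objective of $(P_{G_0}(3))$ is $(|E(F)|-\|Bx-\hat e\|^2)/3$.

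Solve this convex program. If its value is below $|E(F)|/3$, there is no partition, and we output the negative instance $K_{3,3}\cup K_2$. Otherwise a partition exists exactly when $\alpha(G_0)=\upsilon_{G_0}(3)$, and we output the disjoint union $G_0\cup K_{3,3}$. The extra component adds $3$ to both quantities and makes the least eigenvalue exactly $-3$. ■

For the second question, write $\upsilon(G)=\upsilon_G(-\lambda_{min}(A_G))$. A graph without isolated vertices is *adverse* if $\upsilon(G)$ and $\lambda_{min}(A_G)$ are integers and neither changes when the neighborhood of any vertex is deleted. Conjecture 4.2 in (Cardoso, 2018) states that every adverse graph has convex-QP stability number.

THEOREM 4.2. *There is a connected adverse line graph without convex-QP stability number.*

*Proof.* Let $R$ consist of three copies of $K_6$ sharing one vertex, and let $G=L(R)$. Deleting the shared vertex leaves three odd components. Thus $R$, which has order $16$, has no perfect matching, and $\alpha(G)<8$.

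By (3) with $\mathcal M=\emptyset$, a graph $R_0$ satisfies $\upsilon_{L(R_0)}(2)=|V(R_0)|/2$ whenever its vertices can be partitioned into cliques of order at least two. The graph $R$ has such a partition with orders $6,5,5$. After the ends of any edge are deleted, it has one with orders $4,5,5$.

For each vertex $v$ of $G$, the graph $G-N_G(v)$ consists of $v$, now isolated, and the line graph of such a remainder. Hence $\upsilon_G(2)=\upsilon_{G-N_G(v)}(2)=8$. All these graphs are line graphs containing $L(K_5)$, so their least eigenvalue is $-2$. ■

The third question concerns $1<\tau<-\lambda_{min}(A_G)$. It asks whether $\upsilon_G(\tau)=\alpha(G)$ must hold if, for every maximum stable set, each vertex outside it has at least $\tau$ neighbors in it. The answer is negative. Join three independent vertices completely to two disjoint copies of $K_4$, and take $\tau=2$. The three vertices form the only maximum stable set, the condition holds, and $\lambda_{min}(A_G)\le-\sqrt6$. However, $\upsilon_G(2)\ge2\upsilon_{K_4}(2)=16/5>3$.

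## 5. Conclusions and Open Problems

Assume P $\ne$ NP, and let $\tau$ be rational. For $\tau\le1$, the value $\upsilon_G(\tau)$ is computable in polynomial time on $\mathcal G_\theta$ exactly when $\theta\le3/\sqrt2$. For $\theta\ge3$, it is computable in polynomial time exactly when $\tau\ge\theta$.

The region $1<\tau<\theta<3$ is not settled here. In particular, we do not know whether theorem 3.1 holds for every $\theta>3/\sqrt2$. By theorem 2.3 it fails at $\theta=3/\sqrt2$, unless P = NP.

The exponent of algorithm 2.1 is an absolute constant, but it is large and we have not estimated it. It remains open whether the stable set problem on $\mathcal G_\rho$ can be solved about as quickly as the weighted matching problem which it contains.

## References

Abrishami, T., M. Chudnovsky, C. Dibek and P. Rzążewski. Polynomial-time algorithm for Maximum Independent Set in bounded-degree graphs with no long induced claws. arXiv:2107.05434 (2021).

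Acharya, H. and Z. Jiang. Beyond the classification theorem of Cameron, Goethals, Seidel, and Shult. arXiv:2404.13136 (2024).

Alimonti, P. and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237 (2000):123–134.

Berman, P. and M. Karpinski. On some tighter inapproximability results. *Proceedings of ICALP*, (1999):200–209.

Bramoullé, Y., R. Kranton and M. D'Amours. Strategic interaction and networks. *American Economic Review*, 104 (2014):898–930.

Cameron, P. J., J. M. Goethals, J. J. Seidel and E. E. Shult. Line graphs, root systems, and elliptic geometry. *Journal of Algebra*, 43 (1976):305–327.

Cardoso, D. M. A survey on graphs with convex quadratic stability number. arXiv:1811.05516 (2018).

Cardoso, D. M. and C. J. Luz. Extensions of the Motzkin-Straus result on the stability number of graphs. Manuscript (n.d.).

Chudnovsky, M. and P. Rzążewski. Max Weight Independent Set in graphs with no long claws nor large induced bicliques. arXiv:2611.00411 (2026).

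Edmonds, J. Paths, trees, and flowers. *Canadian Journal of Mathematics*, 17 (1965):449–467.

Gartland, P., D. Lokshtanov, T. Masařík, M. Pilipczuk, M. Pilipczuk and P. Rzążewski. Maximum weight independent set in graphs with no long claws in quasi-polynomial time. *Proceedings of STOC*, (2024).

Hoffman, A. J. On limit points of spectral radii of non-negative symmetric integral matrices. *Lecture Notes in Mathematics*, 303 (1972):165–172.

Holyer, I. The NP-completeness of some edge-partition problems. *SIAM Journal on Computing*, 10 (1981):713–717.

Impagliazzo, R., R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63 (2001):512–530.

Johnson, D. S. and M. Szegedy. What are the least tractable instances of Max Independent Set? *Proceedings of SODA*, (1999):927–928.

Kempe, J., A. Kitaev and O. Regev. The complexity of the local Hamiltonian problem. *SIAM Journal on Computing*, 35 (2006):1070–1097.

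Kozlov, M. K., S. P. Tarasov and L. G. Khachiyan. Polynomial solvability of convex quadratic programming. *Soviet Mathematics Doklady*, 20 (1979):1108–1111.

Luz, C. J. An upper bound on the independence number of a graph computable in polynomial time. *Operations Research Letters*, 18 (1995):139–145.

Motzkin, T. S. and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17 (1965):533–540.

Pardalos, P. M. and S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization*, 1 (1991):15–22.

Poljak, S. A note on stable sets and colorings of graphs. *Commentationes Mathematicae Universitatis Carolinae*, 15 (1974):307–309.

Shearer, J. B. On the distribution of the maximum eigenvalue of graphs. *Linear Algebra and Its Applications*, 114/115 (1989):17–20.

Trotignon, N. and K. Vušković. Combinatorial optimization with 2-joins. *Journal of Combinatorial Theory B*, 102 (2012):153–185.

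Woo, R. and A. Neumaier. On graphs whose spectral radius is bounded by $\frac32\sqrt2$. *Graphs and Combinatorics*, 23 (2007):713–726.
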